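\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{tikz}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}

\title{PSPACE-Completeness of Multi-Agent Path Finding\\ for Large Agents on a Single Grid Path}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Multi-Agent Path Finding for Large Agents (LA-MAPF), disks of radius $r$ move one at a time along the edges of a graph drawn in the plane, and they must reach a goal configuration without overlapping. Zhang, Kamiyama, and Yoshiwatari showed that LA-MAPF is PSPACE-complete, using graphs with many components and with edges much longer than $r$. We prove that, for every fixed $r>1/2$, it is PSPACE-complete even when the graph is a single path of the unit square grid and lies in a strip of constant height. The same holds for connected induced subgraphs of the grid. The bound on $r$ is sharp, since both cases are solvable in polynomial time for $r\le 1/2$. For induced paths of the grid, we show that the threshold is $1/\sqrt2$.
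\end{abstract}

\section{Introduction}

In Multi-Agent Path Finding (MAPF), agents occupy distinct vertices of a graph and have to be moved to given goal vertices. When the agents are points and the graph is undirected, solvability can be decided in polynomial time~\cite{KMS}. MAPF for Large Agents (LA-MAPF)~\cite{Li} draws the graph in the plane and gives each agent a body, here a disk of radius $r$. Agents on different vertices can then obstruct each other.

Agafonov and Yakovlev~\cite{AY} showed that LA-MAPF is NP-hard when one agent moves at a time. They named planar graphs and grids as cases that might still admit efficient algorithms. Zhang, Kamiyama, and Yoshiwatari~\cite{ZKY} then proved PSPACE-completeness, even for plane graphs with horizontal and vertical edges. Their reduction does not settle the case of grids, on which the standard benchmarks are defined~\cite{Stern}. It keeps agents in their gadgets by making each gadget a separate component. It also transmits constraints along edges of length about $100r$ or more, and it relies on the fact that an agent cannot stop inside such an edge.

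Several related problems are PSPACE-hard. They include continuous motion planning for unit squares among obstacles~\cite{SH}, and a variant of MAPF with simultaneous moves in which separation is measured by graph distance (see~\cite{STO}). {\sc Sliding Tokens} is PSPACE-complete on planar graphs~\cite{HD}, also under a bound on the bandwidth~\cite{vdZ}, and on bipartite graphs~\cite{LM}. We know of no earlier hardness proof for graphs that are both planar and bipartite.

\paragraph{Our Contribution.}
We determine the complexity of LA-MAPF on grids for every radius, and we show that one path is enough for hardness. The \emph{grid} is the graph on $\Z^2$ in which points at distance one are adjacent. A \emph{grid path} is a subgraph of the grid that is a simple path. A \emph{grid map} is a finite connected induced subgraph of the grid. A \emph{corridor} is a grid map that is a path.

\begin{theorem}[Main Theorem]\label{thm:main}
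Fix a rational radius $r>0$, and let agents move one at a time.
\begin{enumerate}
\item[(1)] On grid paths, and also on grid maps, {\rm LA-MAPF} is in {\rm P} if $r\le 1/2$ and is {\rm PSPACE}-complete if $r>1/2$.
\item[(2)] On corridors, {\rm LA-MAPF} is in {\rm P} if $r<1/\sqrt2$ and is {\rm PSPACE}-complete if $r>1/\sqrt2$.
\end{enumerate}
All hardness statements hold for graphs in a horizontal strip whose height depends only on $r$, and for unlabeled as well as labeled agents.
\end{theorem}

A grid path is a plane graph with horizontal and vertical edges, so Theorem~\ref{thm:main} implies the hardness in both the main theorem and the corollary of~\cite{ZKY}. On a path, agents have no choice of route and cannot change their order. In our hard instances on paths, no agent can even visit more than three vertices. The proof also gives the following result.

\begin{corollary}\label{cor:ts}
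{\sc Sliding Tokens} is {\rm PSPACE}-complete on grid maps of maximum degree three in a strip of constant height. In particular, it is {\rm PSPACE}-complete on planar bipartite graphs.
\end{corollary}

The hardness proof has a logical part and a geometric part. For $r$ just above $1/2$, the graph of conflicts is bipartite, so the token triangles used in~\cite{ZKY} have no direct counterpart. We encode constraints by deadlocks instead. We reduce Nondeterministic Constraint Logic to the problem of resetting the switches of a planar directed network without creating a directed cycle. Such a cycle corresponds to a ring of tokens that block each other, and reversible moves can never produce one. In the geometric part, each token is simulated by a tightly packed row of agents, which is a unit-step version of the one-hole wires of~\cite{ZKY}. Small clusters of mutually blocking agents close off the rows. Finally, all rows are joined into one path by walking around a spanning tree.

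\section{Preliminaries}

A \emph{strip drawing} of a graph is an orthogonal drawing on the integer grid whose height is bounded by a constant and whose width is polynomial in the size of the graph. Suppose that we replace the vertices and edges of such a drawing by plane pictures from a fixed finite list, inside thin neighborhoods. After refining the grid by a constant factor, we again have a strip drawing. We use this without further comment.

\subsection{LA-MAPF}

Two points \emph{conflict} if their Euclidean distance is less than $2r$. A \emph{configuration} assigns vertices of a subgraph $G$ of the grid to the agents so that no two agents conflict. In a \emph{transition}, one agent traverses an edge of $G$, and no point of that edge may conflict with another agent.

\begin{definition}[LA-MAPF]
Given $G$ and configurations $C_s$ and $C_g$, decide whether some sequence of transitions leads from $C_s$ to $C_g$.
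\end{definition}

This is the problem of~\cite{AY,ZKY}, restricted to subgraphs of the grid. In the unlabeled version, only the final set of occupied vertices is prescribed. The point of a grid edge that is nearest to a given grid point is an endpoint. Hence a move along an edge is a transition exactly when it results in a configuration. Every transition can be undone.

\subsection{{\sc Sliding Tokens} and Constraint Logic}

In {\sc Sliding Tokens}, unlabeled tokens occupy an independent set of a graph. A \emph{slide} moves one token along an edge so that the set stays independent. The question is whether one given independent set can reach another. If $1/2<r<1/\sqrt2$, two distinct grid points conflict exactly when they are adjacent. For these radii, transitions on a grid map are the same as slides.

A \emph{constraint graph} is a cubic multigraph in which the three edge ends at each vertex are numbered $0,1,2$, and each vertex has type OR or AND. An orientation is \emph{legal} if at every OR vertex some end is incoming, and at every AND vertex end $0$ is incoming or both ends $1$ and $2$ are incoming. This includes the AND/OR graphs of Hearn and Demaine~\cite{HD}.

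\begin{definition}[Nondeterministic Constraint Logic, NCL]
Given a constraint graph and two legal orientations, decide whether the first can be turned into the second by reversing one edge at a time, with all intermediate orientations legal.
\end{definition}

Van der Zanden~\cite[Theorem~9]{vdZ} proved that, for some constant $c$, NCL is PSPACE-complete on AND/OR graphs of bandwidth at most $c$. This means that the vertices can be ordered so that adjacent vertices are at most $c$ places apart. For fixed $c$, such an order can be found in polynomial time~\cite{Saxe}.

\section{Membership in PSPACE and in P}

\begin{lemma}\label{lem:upper}
On subgraphs of the grid, {\rm LA-MAPF} is in {\rm PSPACE}, and it is in {\rm P} if $r\le1/2$. On corridors, it is in {\rm P} if $r<1/\sqrt2$.
\end{lemma}

\begin{proof}
As in~\cite[Lemma~3]{ZKY}, we can guess the transitions one by one and apply Savitch's theorem~\cite{Savitch}. If $r\le1/2$, distinct grid points never conflict. The problem is then pebble motion on an undirected graph, which is decidable in polynomial time~\cite{KMS}.

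Let $G$ be a corridor and $1/2<r<1/\sqrt2$. Two distinct vertices conflict only if they are consecutive on $G$. From any configuration, we can therefore push the agents to the first, third, fifth, \dots\ vertices of $G$. Since transitions can be undone, the answer is yes exactly when $C_s$ and $C_g$ list the agents in the same order.
\end{proof}

\section{PSPACE-Hardness}

Sections~\ref{sec:strip}--\ref{sec:cells} contain the logical part of the reduction and settle grid maps for $1/2<r<1/\sqrt2$. The remaining subsections construct a grid path for every $r>1/2$.

\subsection{Orthogonal embedding in a strip}\label{sec:strip}

The first step is a routine use of crossovers, in the manner of~\cite{HD,vdZ}.

\begin{lemma}\label{lem:ncl}
{\rm NCL} is {\rm PSPACE}-hard for connected constraint graphs that are given with a crossing-free strip drawing.
\end{lemma}

\begin{proof}
Place the vertices on a horizontal line in an order of bandwidth $c$. Give each edge end its own column, and route each edge up, across, and down. Every vertical line is spanned by $O(c)$ edges, so $O(c)$ rows suffice. Whenever two consecutive vertices are not adjacent, let an edge of the first cross an edge of the second just above the line. The drawing is now connected.

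At each crossing, subdivide both edges by a vertex that requires at least one incoming edge. This preserves the answer. Indeed, a subdivided edge can be reversed piece by piece. Conversely, it never points into both of its original ends, and we may orient the original edge toward the end into which it pointed most recently.

Now replace the two vertices at a crossing by a cycle of eight AND vertices N, NE, E, SE, S, SW, W, NW, whose cycle edges use the ends $1$ and $2$. The four outer edges attach to the ends $0$ of N, E, S, W. Inside the cycle, join NE and SE to one OR vertex, join SW and NW to another, and join the two OR vertices by a central edge. In a legal orientation, one of the four diagonal vertices sends an edge to an OR vertex. It then receives both of its cycle edges, so its two neighbors receive their outer edges. Thus N or S receives its outer edge, and so does E or W. This is the condition imposed by the two replaced vertices.

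Conversely, suppose that the outer edges satisfy this condition. Let each of N, E, S, W send out both cycle edges if it receives its outer edge, and receive both otherwise. Let a diagonal vertex send out its third edge exactly when it receives both cycle edges. Some orientation of the central edge completes this to a legal orientation. When an outer edge is turned inward, we restore this form by legally reversing two cycle edges and then at most two edges at the OR vertices. To turn an outer edge outward, we run this process backward, after reversing the central edge if necessary.
\end{proof}

\subsection{Switch networks}

A \emph{switch network} is a loopless directed multigraph in which every node has three incident arcs: one \emph{trunk} and two \emph{branches}. At a \emph{diverging} node the trunk enters and the branches leave. At a \emph{converging} node the branches enter and the trunk leaves. Each node is either a \emph{switch} or a \emph{fork}.

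A \emph{setting} selects one branch at every switch. An arc is \emph{closed} if it is the unselected branch of some switch, and \emph{open} otherwise. The setting is \emph{acyclic} if the open arcs contain no directed cycle. We write $\sigma\sim\sigma'$ if $\sigma$ can be turned into $\sigma'$ by changing one switch at a time, with all settings acyclic.

\begin{lemma}\label{lem:network}
Given a connected switch network with a crossing-free strip drawing and two acyclic settings $\sigma_s,\sigma_g$, it is {\rm PSPACE}-hard to decide whether $\sigma_s\sim\sigma_g$.
\end{lemma}

\begin{proof}
We turn an instance from Lemma~\ref{lem:ncl} into a formula, and the formula into a network.

\emph{The formula.} For literals $\alpha,\beta$, let $\mathrm{link}(\alpha,\beta)$ consist of the clauses
\[
(\alpha\vee\neg p),\qquad (p\vee q),\qquad (\neg q\vee\beta),
\]
where $p,q$ are new \emph{auxiliary} variables. These clauses imply $\alpha\vee\beta$. If $\alpha\vee\beta$ holds, they are satisfied by $p=\alpha$ and $q=\beta$.

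Each vertex of the constraint graph gets three \emph{main} variables $x_0,x_1,x_2$. We read $x_i$ as saying that the vertex claims its end $i$. The formula consists of:
\begin{itemize}
\item the clause $(x_0\vee x_1\vee x_2)$ for each OR vertex;
\item the clause $(x_0\vee\neg x_1\vee x_2)$ and $\mathrm{link}(x_0,x_1)$ for each AND vertex, which together express $x_0\vee(x_1\wedge x_2)$;
\item $\mathrm{link}(\neg x,\neg y)$ for each edge, where $x$ and $y$ are the variables of its ends.
\end{itemize}
A legal orientation gives a satisfying assignment, in which exactly the incoming ends are claimed and $p=\alpha$, $q=\beta$ in every link.

Two orientations are connected by legal reversals exactly when their assignments are connected by single flips through satisfying assignments. To simulate a reversal, withdraw one claim and then make the other. Flip an auxiliary variable just before its literal becomes false, or just after its literal becomes true. For the converse, orient each edge toward the end that claimed it most recently.

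\emph{The network.} Let $D$ be the digraph on the variables that has, for each clause, a directed cycle through the variables of that clause. Draw the cycle of each three-literal clause as a small clockwise circle at its vertex. Draw each link as a row of three touching $2$-cycles. The link of an edge runs along that edge, and its cycles are counterclockwise, clockwise, and counterclockwise. The link of an AND vertex runs inside its circle, and its cycles are clockwise, counterclockwise, and clockwise.

In this plane drawing, all cycles through a variable touch there and pass in the same direction. Hence the incoming arcs of a variable are consecutive, and so are its outgoing arcs. Every variable occurs with both signs. If it occurs three times, then the inner and the outer link use opposite signs, and the circle lies between them. So the two outgoing arcs that belong to the same sign are neighbors.

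We can therefore make the following replacements without crossings. At a main variable, merge the incoming arcs by converging forks into the trunk of a diverging switch. Its two branches lead to the outgoing arcs of the positive and of the negative occurrences, through a diverging fork if there are two such arcs. At an auxiliary variable, let the two incoming arcs be the branches of a converging switch, followed by a diverging fork. Identify a truth value with the selection of the branch whose literal is false. In terms of $D$, a true literal of a main variable closes the arc of its clause that leaves the variable. A true literal of an auxiliary variable closes the arc of its clause that enters the variable.

It remains to show that a setting is acyclic exactly when it satisfies the formula. A false clause is an open cycle. Suppose that all clauses are true, and consider a link. Since $\alpha\vee\neg p$ is true, the arc from the variable of $\alpha$ to $p$ is closed. Likewise, the arc from the variable of $\beta$ to $q$ is closed. An open cycle through $p$ or $q$ would thus be the cycle of $(p\vee q)$, which has a closed arc. After deleting the auxiliary variables, only the disjoint circles remain, and each of them has a closed arc too.
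\end{proof}

\subsection{Cell graphs and grid maps}\label{sec:cells}

A \emph{diamond} consists of a diverging fork and a converging fork whose branches are joined by two parallel arcs. Take a network from Lemma~\ref{lem:network}. For every switch, insert a new diamond into each of its branches, next to the switch. We call the two forks of this diamond \emph{near} and \emph{far}, according to their distance from the switch. The acyclic settings do not change. From now on, $N$ denotes the resulting network.

An \emph{expansion} of $N$ subdivides every arc by one or more \emph{relays}, which are nodes with one incoming and one outgoing arc. The \emph{cell graph} $B$ of an expansion has the following vertices, called \emph{cells}, and \emph{inner edges}.
\begin{itemize}
\item A relay has two adjacent cells, one for each arc.
\item A fork has two adjacent cells, one for the trunk and one for both branches.
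\item A switch has one cell for each arc, and its trunk cell is adjacent to both branch cells.
\end{itemize}
In addition, each arc gives an edge between its cell at the tail, an \emph{exit cell}, and its cell at the head, an \emph{entry cell}. The entry cells and the exit cells form a bipartition of $B$.

For a setting $\sigma$, let $M(\sigma)$ be the matching of all inner edges except those that lead to unselected branch cells. The $M(\sigma)$-alternating cycles of $B$ correspond to the open directed cycles. Let $T(\sigma)$ and $T'(\sigma)$ be the sets of entry cells and of exit cells covered by $M(\sigma)$. Both sets are independent.

The next proof uses matchings without alternating cycles, which are known as uniquely restricted matchings~\cite{GHL}. The idea of moving all tokens to one side of a bipartite graph appears in earlier work on token sliding~\cite{FHOU,LM}.

\begin{lemma}\label{lem:cells}
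For every expansion of $N$, the following are equivalent.
\begin{enumerate}
\item[(i)] $\sigma_s\sim\sigma_g$.
\item[(ii)] $T(\sigma_s)$ reaches $T(\sigma_g)$ by slides along inner edges.
\item[(iii)] $T(\sigma_s)$ reaches $T(\sigma_g)$ by slides along arbitrary edges of $B$.
\end{enumerate}
\end{lemma}

\begin{proof}
Assume (i). If $\sigma$ is acyclic, then $T(\sigma)$ reaches $T'(\sigma)$: slide each token along its edge of $M(\sigma)$, in reverse topological order of the open arcs. If $\sigma$ and $\sigma'$ differ at one switch, then $T(\sigma)=T(\sigma')$ or $T'(\sigma)=T'(\sigma')$, according to whether its trunk cell is an entry or an exit cell. This gives (ii), and (ii) implies (iii).

Assume (iii), and append the slides from $T(\sigma_g)$ to $T'(\sigma_g)$ just described. Assign to each token the edge that it used most recently, starting with its edge in $M(\sigma_s)$. Let $M$ be the set of assigned edges. At the end, $M=M(\sigma_g)$.

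\emph{The set $M$ is always a matching without alternating cycles.} Suppose that a token slides from $u$ to $v$. No other token is on $v$ or adjacent to $v$, so either $uv\in M$ or $v$ is uncovered. Hence $M$ remains a matching. A new alternating cycle would contain $uv$. Both before and after the slide, each matching edge of this cycle would hold one token, so the tokens would occupy every second cell of the cycle. This is impossible, because the cycle has at least four cells and only one token moved.

\emph{The uncovered cells stay near their switches.} For a switch $z$, let $Y_z$ be the tree formed by the cells of $z$, of its two near forks, and of all relays between $z$ and its two far forks. These trees are pairwise disjoint. Call a cell of $Y_z$ black if it is in the same class of the bipartition as the branch cells of $z$, and white otherwise. Every white cell has exactly two neighbors in $Y_z$. The only black cells with neighbors outside $Y_z$ are the four leaves, and these neighbors are the branch cells of the far forks.

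We claim that $M$ always consists of the inner edges outside the trees and, for each $z$, a matching of $Y_z$ that misses exactly one cell $h_z$, which is black. This holds initially. Whenever it holds and we root $Y_z$ at $h_z$, each white cell is matched to its only child. Now $M$ can change only by a slide from some cell $u$ to some $h_z$. If $u\in Y_z$, the former partner of $u$ becomes the missed cell, and the claim persists. Otherwise, $h_z$ is a leaf and $u$ is the branch cell of a far fork. The cycle of that diamond, with $u$ removed, is a path of $Y_z$ that starts at the root. Its cells after the root are matched in consecutive pairs. The new edge $uh_z$ would make this cycle alternating, which we have excluded. This proves the claim.

Define a setting $\sigma_M$ by selecting, at each switch $z$, the branch whose cell is matched to the trunk cell. Then $h_z$ lies on the unselected side of $Y_z$, and on the selected side $M$ consists of inner edges. No open cycle visits the unselected side, so an open cycle would give an $M$-alternating cycle. Thus $\sigma_M$ is acyclic. It starts as $\sigma_s$, ends as $\sigma_g$, and changes at no more than one switch per slide. This proves (i).
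\end{proof}

\begin{lemma}\label{lem:maps}
On grid maps of maximum degree three in a strip of constant height, {\sc Sliding Tokens} is {\rm PSPACE}-hard. So is {\rm LA-MAPF}, labeled or unlabeled, for $1/2<r<1/\sqrt2$.
\end{lemma}

\begin{proof}
Refine the strip drawing of $N$, and draw each node as a T-shaped meeting of three segments, with the trunk as the stem. At a switch, put the trunk cell at the center and the branch cells on the neighboring grid points of the branches. At a fork, put the branch cell at the center and the trunk cell on the neighboring grid point of the stem. Shift each T by one unit if necessary, so that exit cells have even coordinate sum. Route the arcs far enough apart that the drawing is an induced subgraph of the grid.

Each arc joins an even point to an odd point. Its interior grid points can therefore be grouped into consecutive pairs, which we regard as relays. So the drawing is a grid map and is the cell graph of an expansion. Apply Lemmas~\ref{lem:network} and~\ref{lem:cells}. For labeled agents, give each agent its start and goal in the same node. Then (ii) yields a plan, and every plan yields (iii).
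\end{proof}

\subsection{Knot gadgets}

For the rest of this section, fix any $r>1/2$ and put
\[
L=\lceil 2r\rceil,\qquad d=L-1,\qquad w=\max\{j\in\Z : j^2+d^2<4r^2\},\qquad \eps=\min\{w,1\}.
\]
Then $d\ge1$ and $0\le w\le d$. We have $(w,d)=(0,1)$ exactly when $r<1/\sqrt2$. We use three facts about pairs of grid points.
\begin{enumerate}
\item[(F1)] If a grid path of length at most $d$ joins them, they conflict.
\item[(F2)] If they differ by at least $L$ in some coordinate, they do not conflict.
\item[(F3)] If they differ by exactly $d$ in one coordinate, they conflict exactly when they differ by at most $w$ in the other.
\end{enumerate}
Gadgets may be translated, reflected, and rotated by right angles. Figure~\ref{fig:gadgets} shows examples.

A \emph{knot} is the following grid path with twelve agents. Its upper half joins the points
\[
(2,-L-1),\ (0,-L-1),\ (0,0),\ (-L,0),\ (-L,-1),
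\]
\[
(-L-\eps,-1),\ (-L-\eps,-2L),\ (-\eps,-2L)
\]
in this order by straight segments. It has agents at
\[
(0,-L),\ (0,0),\ (-L,0),\ (-L-\eps,-L),\ (-L-\eps,-2L),\ (-\eps,-2L).
\]
The lower half and its agents are the images of these under $(x,y)\mapsto(x,-5L-y)$. The segment from $(-\eps,-2L)$ to $(-\eps,-3L)$ joins the halves.

\begin{lemma}\label{lem:knot}
The agents of a knot do not conflict with each other. In any grid path containing the knot, none of them can ever move, and the point $(\eps,d)$ is never occupied. If $(w,d)\ne(0,1)$, the knot is an induced path of the grid.
\end{lemma}

\begin{proof}
The first claim follows from (F2). Suppose that an agent steps toward the next or the previous agent of the knot. It then differs from that agent by $d$ in one coordinate and by at most $\eps$ in the other, which is a conflict by (F3). The only other steps are the step from $(0,-L)$ to $(0,-L-1)$ and its mirror image. The point $(0,-L-1)$ differs from the agent at $(-\eps,-2L)$ by $(\eps,d)$, so these steps are impossible too. The point $(\eps,d)$ conflicts with the agent at the origin.

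The only nonconsecutive vertices of the knot that can be adjacent in the grid are $(0,-L-1)$ and $(-\eps,-2L)$, and their mirror images. They are adjacent only if $(\eps,d)=(0,1)$.
\end{proof}

Consider a path that arrives from the north and ends at $(\eps,L)$. To close it by a \emph{stop}, continue it through $(\eps,d)$, $(2,d)$, and $(2,-L-1)$, and then through the knot. The other end of the knot is the \emph{lead} of the stop. No agent can pass the vertex $(\eps,d)$. By (F2), the agents of the knot conflict with no point of the half-plane $y\ge L$. A stop is also induced if $(w,d)\neq(0,1)$.

\begin{figure}[t]
\centering
\newcommand{\knotpic}{%
\draw[thick] (2,-3)--(0,-3)--(0,0)--(-2,0)--(-2,-1)--(-3,-1)--(-3,-4)--(-1,-4)--(-1,-6)--(-3,-6)--(-3,-9)--(-2,-9)--(-2,-10)--(0,-10)--(0,-7)--(2,-7);
\foreach \x/\y in {0/-2,0/0,-2/0,-3/-2,-3/-4,-1/-4,-1/-6,-3/-6,-3/-8,-2/-10,0/-10,0/-8} {\fill (\x,\y) circle (0.3);}}
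\begin{tikzpicture}[scale=0.3, every node/.style={font=\small}]
\begin{scope}
\knotpic
\draw[thick] (1,5)--(1,1)--(2,1)--(2,-3);
\foreach \y in {2,4} {\draw[fill=white] (1,\y) circle (0.3);}
\node at (1,1) {$\times$};
\node at (0,-14) {(a)};
\end{scope}
\begin{scope}[shift={(14,0)}]
\draw[thick] (-7,0)--(0,0)--(0,-7);
\draw[thick] (1,5)--(1,1)--(6,1);
\foreach \x/\y in {-6/0,-4/0,-2/0,0/0,0/-2,0/-4,0/-6,1/2,1/4,3/1,5/1} {\draw[fill=white] (\x,\y) circle (0.3);}
\node at (0,-14) {(b)};
\end{scope}
\begin{scope}[shift={(31,0)}]
\draw[thick] (-7,0)--(0,0)--(0,-1)--(7,-1);
\draw[thick] (1,5)--(1,1)--(6,1);
\foreach \x/\y in {-6/0,-4/0,-2/0,0/0,2/-1,4/-1,6/-1,1/2,1/4,3/1,5/1} {\draw[fill=white] (\x,\y) circle (0.3);}
\begin{scope}[shift={(-1,-2)}]
\knotpic
\end{scope}
\node at (0,-1) {$\times$};
\node at (0,-14) {(c)};
\end{scope}
\end{tikzpicture}
\caption{Gadgets for $w=d=1$: (a) a stop, (b) a junction at a switch rod, and (c) a junction at a fork rod, with its plug. The switch rod and the fork rod are in state $1$. Black dots are the centers of knot agents, white dots are the centers of rod agents, and crosses are vertices blocked by a knot.}
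\label{fig:gadgets}
\end{figure}

\subsection{Rod gadgets and constraint transmission}

A \emph{rod} with slack $\delta\in\{1,2\}$ is a grid path $v_0,\dots,v_{nL+\delta}$ that carries agents $a_0,\dots,a_n$ in this order and is closed by a stop at each end. The agents cannot leave the rod or change their order. By (F1), agent $a_j$ is always at a vertex $v_{jL+o_j}$, where the \emph{offsets} $o_j$ satisfy
\begin{equation}\label{eq:mono}
0\le o_0\le o_1\le\dots\le o_n\le\delta .
\end{equation}

The vertices $v_{10L}$ and $v_{(n-10)L+\delta}$ are the \emph{first tip} and the \emph{last tip}. The part between them is the \emph{body}. The two outer parts, of length $10L$ each, are the \emph{legs}. At each tip the rod turns by a right angle, to either side. A leg is straight, except that it may turn once at its midpoint.

One agent $a_m$ of the body, at distance at least $100L$ from both tips, is the \emph{pivot}. The vertex $v_{mL+1}$ is the \emph{elbow}. In \emph{standard position}, the elbow is at the origin, and the body runs east in a straight line from the first tip to the elbow. There are three kinds of rods.
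\begin{itemize}
\item A \emph{relay rod} has $\delta=1$, and its body continues east.
\item A \emph{switch rod} has $\delta=2$, and its body continues south.
\item A \emph{fork rod} has $\delta=1+\eps$. Its body takes one step south, to $(0,-1)$, and then continues east. If $\eps=1$, we add a knot translated by $(-1,-L)$, called the \emph{plug}. By Lemma~\ref{lem:knot}, the plug keeps $(0,-1)$ empty.
\end{itemize}

The \emph{state} of a rod is $o_m$. A switch rod has the states $0,1,2$, and the other rods have the states $0,1$. The \emph{terminals} of a rod are its tips and, for switch and fork rods, its elbow. We say that state $0$ \emph{requires} the first tip and that the highest state requires the last tip. In switch and fork rods, state $1$ requires the elbow. Thus state $1$ of a fork rod requires two terminals.

The \emph{canonical placement} for state $k$ has $o_m=k$ and the following other offsets.
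\begin{itemize}
\item For $j<10$, we have $o_j=0$. For $j>n-10$, we have $o_j=\delta$.
\item For $10\le j<m$, we have $o_j=0$ if $k=0$, and $o_j=1$ otherwise.
\item For $m<j\le n-10$, we have $o_j=\delta$ if $k$ is the highest state, and $o_j=\delta-1$ otherwise.
\end{itemize}
It occupies exactly the terminals required by $k$. A position of an agent is \emph{regular} if the agent has it in some canonical placement.

\begin{lemma}[Constraint Transmission]\label{lem:rod}
Consider a rod together with its stops and its plug, if it has one.
\begin{enumerate}
\item[(1)] In every configuration, all terminals required by the current state are occupied.
\item[(2)] The canonical placements are configurations. Those of two consecutive states are connected by transitions during which every occupied terminal is required by one of the two states.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{(1)} In state $1$, the pivot is on the elbow. By~\eqref{eq:mono}, $o_m=0$ implies $o_{10}=0$, and $o_m=\delta$ implies $o_{n-10}=\delta$. This leaves state $1$ of a fork rod with $\eps=1$. Here $o_{m+1}=1$ would put $a_{m+1}$ at $(d,-1)$, in conflict with the pivot by (F3). Hence $o_{m+1}=2$, and so $o_{n-10}=2$.

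\textbf{(2)} To pass from state $k$ to state $k+1$, we advance agents by one vertex in the following order. First, if $k+1$ is the highest state, advance $a_{n-10},\dots,a_{m+1}$. Next, advance the pivot. Last, if $k=0$, advance $a_{m-1},\dots,a_{10}$. Throughout, all positions are regular, \eqref{eq:mono} holds, and the claim about terminals is satisfied.

We check that there are no conflicts. Two agents on one straight part of the rod are at least $L$ apart by~\eqref{eq:mono}. The agents of a leg lie on a translate of $L\Z^2$, at distance at least $L$ from the line of the adjoining part of the body. So (F2) applies to them. In a switch rod, the agents before the pivot have $x\le-L$, and those after it have $y\le-L$. Hence (F2) covers all remaining pairs.

In a fork rod, consider two agents on the two different lines of the body. Their $x$-coordinates differ by one less than their distance along the rod. This difference is at least $L$ unless they are $a_m$ and $a_{m+1}$ and have equal offsets. In that case they differ by $(d,-1)$. This is no conflict if $\eps=0$, and it does not occur in the above sequence if $\eps=1$. Finally, if $\eps=1$, the agents of the plug have $x\le-1$ and $y\le-L$, while every regular position on the body has $y=0$ or $x\ge d$. Again (F2) applies.
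\end{proof}

Rods interact through \emph{contacts}. In a contact, a rod $R$ has a terminal at the origin. A rod $R'$ has a tip at $(w,d)$, from which it extends north and east. We use three forms.
\begin{itemize}
\item In a \emph{bend}, the origin is a tip of $R$, with the body to the west and the leg to the south. The body of $R'$ goes north, and its leg goes east.
\item In a \emph{straight contact}, $R$ is placed as in a bend. The body of $R'$ goes east, and its leg goes north.
\item In a \emph{junction}, $R$ is a switch or fork rod in standard position. The rod $R'$ is a relay rod, called the \emph{probe}. Its body goes north. Its leg goes east and turns north at its midpoint.
\end{itemize}
All other legs are straight. The stops at a contact lie within distance $20L$ of the origin, and at distance at least $2L$ from both bodies, from the other leg, and from each other.

\begin{lemma}\label{lem:contact}
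At a contact, the two terminals are the only conflicting pair of a vertex of $R$ and a vertex of $R'$. If $(w,d)\ne(0,1)$, no vertex of $R$ is adjacent there to a vertex of $R'$.
\end{lemma}

\begin{proof}
At the contact, $R'$ lies in the quadrant $x\ge w$, $y\ge d$. Every vertex of $R$ has $y\le-1$, or has $y=0$ and $x\le0$. The first claim follows from (F2) and (F3). Adjacent grid points conflict, so the second claim follows from the first.
\end{proof}

\subsection{Joining the gadgets into one path}

Redraw $N$ near each node so that its arcs leave in the directions of a junction. At a switch, the trunk leaves to the north, and the branches to the west and south. At a fork, the trunk leaves to the west, and the branches to the north and east. This needs no crossings, since the two branches are interchangeable. Make sure that every arc has a horizontal and a vertical segment. Then scale the drawing by $\Lambda$, a sufficiently large constant multiple of $L^2$.

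Put a junction of the appropriate kind at every node, and identify the cells of the node with the states of its rod. For a switch, state $1$ is the trunk cell, and states $0$ and $2$ are the cells of the western and the southern branch. For a fork, state $0$ is the trunk cell and state $1$ is the branch cell. Shift the junction by one unit if necessary, so that the pivot has even coordinate sum exactly in the states that are exit cells.

Along each arc we lay a chain of relay rods, with a bend at each corner and straight contacts along the segments. A probe counts as a member of the chain on its arc. We first describe the chains and their connections. Lemma~\ref{lem:fit} will show that they can be made to fit exactly.

\paragraph{Connections.}
Beside each body, at distance about $100L$, runs a path without agents, called its \emph{escort}. At a junction, the two halves of the body of $R$ have separate escorts. We connect leads and escorts by further paths without agents, as follows. Directions refer to the above descriptions of the contacts.
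\begin{itemize}
\item At a junction, the western half of $R$ has its escort on the north, and the probe has its escort on the west. We join these two escorts. The other half of $R$ has its escort on the left, as seen when leaving the elbow. We join it to the lead of the probe.
\item At a bend, we join the two leads to each other and the two escorts to each other. The escort stays on its side of the chain. If this is the outer side, it passes around both stops.
\item A straight contact is connected in one of two ways. In a \emph{pass}, the escort of each rod is on the side opposite to its leg, and is joined to the lead of the other rod. In a \emph{cut}, the escort of each rod is on the side of its leg, and is joined to its own lead. In both cases the escort changes sides.
\end{itemize}
Thus two strands run along each arc. They continue through bends and passes, and they are capped on both sides of a cut. At a junction, each two of the three arcs are connected by one strand.

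Fix a spanning tree of the undirected graph underlying $N$. An arc outside the tree gets exactly one cut, and an arc in the tree gets none. On every arc, the first and the last contact between two tips are passes. One horizontal and one vertical segment of the arc each get $2L+1$ consecutive passes. We add one more pass if this is needed to bring the escort to the prescribed side at the end of the arc. Consecutive contacts are at least $1000L$ apart.

The $2L$ rods between the $2L+1$ passes of such a run are \emph{adjustable}. An adjustable rod may be replaced by a fork rod, whose first tip faces the tail of the arc and whose step goes toward the side of its legs. The elbow of this fork rod is in no contact, so the rod still acts as a relay.

The first tip of every fork rod is now at a pass, and the leg at that tip is on the side of the plug, away from the escort. If there is a plug, we extend the lead at that tip along the body, through the plug, and back, before joining it to the next escort.

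All these connections can be drawn without crossings and within distance $200L$ of the bodies. We keep them at distance at least $2$ from all other parts, except where they are attached.

\begin{lemma}\label{lem:fit}
The adjustable rods and the lengths of the bodies can be chosen so that every chain meets both of its junctions exactly and stays within distance $O(L^2)$ of its arc. The hidden constant does not depend on $\Lambda$.
\end{lemma}

\begin{proof}
Follow an arc from its tail to its head. On a straight part of a body, each agent other than the pivot has two regular positions, a rear one and a forward one. All forward positions on this part are congruent modulo $L$. Call their class in $(\Z/L\Z)^2$ the \emph{phase} of the part. The two junctions prescribe the first and the last phase of the chain. A contact changes the phase by a vector that depends only on its form and orientation. The lengths of the bodies can be changed by multiples of $L$, and this does not affect the phases.

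Consider an adjustable rod. Let $u$ be the unit vector in the direction of travel, and let $v$ be the unit vector toward its legs. Replacing the rod by a fork rod adds
\[
v+(\delta-2)u=
\begin{cases}
v & \text{if } \eps=1,\\
v-u & \text{if } \eps=0
\end{cases}
\]
to all later phases. Each run has $L$ adjustable rods for each of the two possible vectors $v$. If $\eps=1$, the two runs therefore produce every correction. If $\eps=0$, they produce every combination of $(1,1)$ and $(1,-1)$ modulo $L$. For odd $L$, this is again every correction.

Let $\eps=0$ and let $L$ be even. Then we obtain every correction with even coordinate sum, and we claim that this suffices. Since $d$ is odd and $w=0$, the parity of the coordinate sum changes between the two regular positions of an agent, between the facing regular positions of consecutive agents, and across a contact. At the tail, the chain starts from the pivot position of an exit cell, which is even. So all forward positions along the chain are even. At the head, the pivot position of the entry cell is odd, so the prescribed last phase is even too. This proves the claim.

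Choose the replacements so that the last phase is correct. The chain has $O(L)$ straight contacts and steps, and each displaces it sideways by at most $L$. Place each bend within distance $O(L^2)$ of its corner. Choose the length of the body before the last bend so that the chain ends on the exact line of the junction at the head. This is possible because the two lines agree modulo $L$. The positions along that line also agree modulo $L$, so the last body has an admissible length.
\end{proof}

For sufficiently large $\Lambda$, all contacts have room, and parts that do not meet in a gadget are far apart.

\begin{lemma}\label{lem:cycle}
The rods, stops, plugs, and connections form a single cycle of the grid. It is induced if $r>1/\sqrt2$.
\end{lemma}

\begin{proof}
A junction whose three arcs are all capped is a single cycle. Now add the junctions in an order in which the spanning tree grows. Each step removes a cap from the current cycle and a cap from a new cycle, and it joins the four loose ends by the two strands of a tree arc. The result is again a single cycle. The caps that remain at the end are those of the cuts.

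If $r>1/\sqrt2$, then $(w,d)\ne(0,1)$. Rods and stops are then induced, and Lemma~\ref{lem:contact} applies to the contacts. A plug is induced by Lemma~\ref{lem:knot}. Its vertices have $y\le -L$, and those with $x\ge0$ have $y\le-2L-1$, so none is adjacent to the body of its rod. The connections were drawn without additional adjacencies.
\end{proof}

Delete one vertex of an escort. What remains is a grid path $G$, and it is a corridor if $r>1/\sqrt2$.

\subsection{Start and goal configurations}

Regard each rod of a chain as a relay. Its entry cell is the state that requires the tip facing the tail of the arc, and its exit cell is the other state. The rods are now the nodes of an expansion of $N$, and the contacts are its arcs. In the cell graph $B$ of this expansion, the inner edges join consecutive states of one rod. Every other edge joins the two states that require the two terminals of a contact.

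Let $T$ be an independent set of $B$ with one cell in each node. Define $C(T)$ by placing the agents of all knots as prescribed and giving each rod the canonical placement of its state in $T$. No contact has both terminals occupied. By Lemmas~\ref{lem:knot}--\ref{lem:contact}, $C(T)$ is a configuration. We set
\[
C_s=C(T(\sigma_s)),\qquad C_g=C(T(\sigma_g)).
\]

\subsection{Polynomial size}

\begin{lemma}\label{lem:size}
For fixed $r$, the instance $(G,C_s,C_g)$ can be computed in polynomial time, and $G$ lies in a strip of height $O(L^2)$.
\end{lemma}

\begin{proof}
Before scaling, the drawing of $N$ has constant height and polynomial width. We scale it by $\Lambda=O(L^2)$, and $G$ stays within distance $O(L^2)$ of the result. The construction needs a spanning tree, fixed local patterns, and the solution of two linear congruences modulo $L$ for each arc.
\end{proof}

\subsection{Correctness}

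\begin{lemma}\label{lem:sound}
If $C_s$ reaches $C_g$ by transitions, then $\sigma_s\sim\sigma_g$.
\end{lemma}

\begin{proof}
Map each configuration of the plan to the set of the states of all rods. This set has one cell in each node. If it contained two adjacent cells, then both terminals of a contact would be occupied by Lemma~\ref{lem:rod}(1). This contradicts Lemma~\ref{lem:contact}, so the set is independent. A transition either leaves the set unchanged or moves one pivot, which is a slide along an inner edge. Thus condition (ii) of Lemma~\ref{lem:cells} holds.
\end{proof}

\begin{lemma}\label{lem:complete}
If $\sigma_s\sim\sigma_g$, then $C_s$ reaches $C_g$ by transitions.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:cells}, it suffices to simulate one slide along an inner edge, say from $T_1$ to $T_2$. Starting in $C(T_1)$, apply the transitions of Lemma~\ref{lem:rod}(2) to the rod concerned. By Lemma~\ref{lem:contact}, a conflict with another rod could occur only at a terminal. Every terminal that is occupied during these transitions is required by the old or the new state. Since $T_1$ and $T_2$ are independent, the opposite terminal of its contact is not required by the state of the other rod. That rod is in a canonical placement, so this terminal is empty. Hence we reach $C(T_2)$.
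\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:ts}]
Lemma~\ref{lem:upper} gives the upper bounds of the theorem. Lemmas~\ref{lem:network} and \ref{lem:cycle}--\ref{lem:complete} give hardness on grid paths for $r>1/2$, and on corridors for $r>1/\sqrt2$. The configurations $C_s$ and $C_g$ list the agents in the same order along $G$, so the unlabeled instance has the same answer. Corridors are grid maps, and Lemma~\ref{lem:maps} covers grid maps for $1/2<r<1/\sqrt2$. The corollary follows from Lemma~\ref{lem:maps} and the membership of {\sc Sliding Tokens} in PSPACE~\cite{HD}.
\end{proof}

\section{Conclusion}

When agents move one at a time, LA-MAPF on the unit grid becomes PSPACE-complete as soon as agents on adjacent grid points overlap. This already happens on a single path in a strip of constant height. If the path must be induced, hardness begins when agents on diagonally neighboring points overlap. Our reductions use sequential moves and a freely chosen subgraph of the grid. They do not settle the problem for simultaneous moves or for rectangular grids without obstacles.

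\begin{thebibliography}{99}

\bibitem{AY}
A.~Agafonov and K.~Yakovlev.
Multi-agent path finding for large agents is intractable.
In \emph{Proc.\ ECAI}, 2025. arXiv:2505.10387.

\bibitem{FHOU}
E.~Fox-Epstein, D.~A. Hoang, Y.~Otachi, and R.~Uehara.
Sliding token on bipartite permutation graphs.
In \emph{Proc.\ ISAAC}, 2015.

\bibitem{GHL}
M.~C. Golumbic, T.~Hirst, and M.~Lewenstein.
Uniquely restricted matchings.
\emph{Algorithmica}, 31:139--154, 2001.

\bibitem{HD}
R.~A. Hearn and E.~D. Demaine.
PSPACE-completeness of sliding-block puzzles and other problems through the nondeterministic constraint logic model of computation.
\emph{Theoretical Computer Science}, 343:72--96, 2005.

\bibitem{KMS}
D.~Kornhauser, G.~Miller, and P.~Spirakis.
Coordinating pebble motion on graphs, the diameter of permutation groups, and applications.
In \emph{Proc.\ FOCS}, 1984.

\bibitem{Li}
J.~Li, P.~Surynek, A.~Felner, H.~Ma, T.~K.~S. Kumar, and S.~Koenig.
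Multi-agent path finding for large agents.
In \emph{Proc.\ AAAI}, pages 7627--7634, 2019.

\bibitem{LM}
D.~Lokshtanov and A.~E. Mouawad.
The complexity of independent set reconfiguration on bipartite graphs.
\emph{ACM Transactions on Algorithms}, 15(1), Article~7, 2018.

\bibitem{Savitch}
W.~J. Savitch.
Relationships between nondeterministic and deterministic tape complexities.
\emph{Journal of Computer and System Sciences}, 4:177--192, 1970.

\bibitem{Saxe}
J.~B. Saxe.
Dynamic-programming algorithms for recognizing small-bandwidth graphs in polynomial time.
\emph{SIAM Journal on Algebraic and Discrete Methods}, 1:363--369, 1980.

\bibitem{SH}
K.~Solovey and D.~Halperin.
On the hardness of unlabeled multi-robot motion planning.
\emph{International Journal of Robotics Research}, 35(14), 2016. arXiv:1408.2260.

\bibitem{Stern}
R.~Stern et al.
Multi-agent pathfinding: Definitions, variants, and benchmarks.
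In \emph{Proc.\ SoCS}, pages 151--158, 2019.

\bibitem{STO}
T.~Suzuki, Y.~Tamura, and K.~Okumura.
Distance-constrained unlabeled multi-agent pathfinding.
arXiv:2605.11503, 2026.

\bibitem{vdZ}
T.~C. van der Zanden.
Parameterized complexity of graph constraint logic.
In \emph{Proc.\ IPEC}, 2015. Theorem numbers refer to arXiv:1509.02683.

\bibitem{ZKY}
M.~Zhang, N.~Kamiyama, and K.~Yoshiwatari.
PSPACE-completeness of multi-agent path finding for large agents.
arXiv:2608.12955, 2026.

\end{thebibliography}

\end{document}
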